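# One Forward Pass Yields Both Kernels of a Sampled Graph Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Niu, Anitescu, and Chen describe an infinitely wide graph neural network under neighborhood sampling by two masked recursions, one for the covariance and one for the neural tangent kernel. We derive both recursions, for all their samplers at once, from a single induction based on Chebyshev's inequality. The idea is to propagate the network together with its derivative along a random direction in parameter space. No infinite-width theorem is assumed, and the widths may grow at arbitrary relative rates. The original statement needs a correction. If all feature channels share one sample, it fails on a two-node graph, and we give the true limit, a Gaussian mixture. If the channels are sampled independently and the input channels are replicated, the recursions hold exactly as published.

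## 1 Introduction

Graph neural networks (GNNs) on large graphs usually aggregate over a random part of each neighborhood. The sample may be drawn once per layer, as in FastGCN (Chen et al., 2018), or separately for each node, as in GraphSAGE (Hamilton et al., 2017). At infinite width, the effect of sampling can be studied through two matrices: the covariance of the limiting Gaussian process (GP) (Neal, 1996; Lee et al., 2018) and the neural tangent kernel (NTK) (Jacot et al., 2018).

The main result of Niu et al. (2025), stated for three samplers as their Theorems 4–6, is that sampling inserts a masking matrix into the recursion for each kernel. Their route has three stages. It takes the unsampled GP limit from Niu et al. (2023). It then obtains the unsampled NTK by a second induction, in the manner of Jacot et al. (2018). Finally, it computes the covariance for each sampler and leaves the sampled NTKs to analogy.

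We replace these stages with one argument. The derivative of a network along a standard normal direction has the empirical NTK as its conditional covariance. He et al. (2020) used this fact, with the convergence of the NTK already known, to build Bayesian ensembles. We use it to prove that convergence. The network and its derivative together form a feed-forward network whose layers are conditionally Gaussian, so the usual law-of-large-numbers proof of a GP limit (e.g., Hanin, 2021) handles both at once.

The results are as follows.

1. (Sections 4.1 and 4.2) We prove both recursions for any sampler drawn independently for each channel. The three published masks are second moments of sampling weights. The unsampled GP and NTK limits are special cases.

2. (Section 4.3) We treat one sample shared by all channels, which is the model written in the proofs of Niu et al. (2025). There the published statement is false. Its two masked identities survive, but the moments entering them must be taken under a Gaussian mixture. This corrected form follows from our first theorem by conditioning.

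3. (Sections 4.4 and 5) The same proof gives the large-sample limit and the GraphSAGE formulas (their Theorems 7, 9, and 10).

## 2 Background: The Sampled GCN and Its Two Kernels

Our working example is the graph convolutional network, GCN (Kipf & Welling, 2017).

### 2.1 Sampled GCN

Let $A\in\mathbb R^{N\times N}$ be the adjacency matrix of a graph on $N$ nodes, under any normalization. Write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\odot$ for the entrywise product.

A *sampler* for layer $l$ is a random $N\times N$ matrix $S^{(l)}$ with finitely many values, used in place of $A$. For $l=1,\dots,L$ and $i=1,\dots,d_l$, channel $i$ of layer $l$ is the vector

$$
z_i^{(l)}=\sigma_b b_i^{(l)}\mathbf 1+\frac{\sigma_w}{\sqrt{d_{l-1}}}\sum_{j=1}^{d_{l-1}}W_{ji}^{(l)}S_j^{(l)}x_j^{(l-1)}\in\mathbb R^N,
\qquad x_i^{(l)}=\phi(z_i^{(l)}). \tag{1}
$$

The $x_j^{(0)}$ are the columns of the feature matrix $X^{(0)}$, and the output is $f=z_1^{(L)}$. The weights and biases, collected in $\theta$, are independent standard normal. Each $S_j^{(l)}$ has the law of $S^{(l)}$. Samples of different layers are independent of one another and of $\theta$. It remains to say how the samples within a layer are related.

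**Definition 1 (Shared sampling).** In each layer, $S_j^{(l)}=S^{(l)}$ for all $j$. The wide limit is $\min(d_1,\dots,d_{L-1})\to\infty$.

**Definition 2 (Per-channel sampling).** In each layer, the $S_j^{(l)}$ are independent. The input $X^{(0)}$ consists of $r$ copies of a fixed feature matrix placed side by side. The wide limit is $\min(r,d_1,\dots,d_{L-1})\to\infty$.

Replicating the input leaves $X^{(0)}(X^{(0)})^T/d_0$ unchanged. It lets the first layer see many samples, as the later layers do.

We assume that $\phi$ is continuous, that it is continuously differentiable outside a finite set of *kinks*, and that $\phi'$ is polynomially bounded. This covers ReLU and erf, the two activations considered by Niu et al. (2025). As in automatic differentiation, $\phi'$ is given arbitrary fixed values at the kinks, and derivatives of the network are computed by the chain rule.

### 2.2 Covariance and Neural Tangent Kernel

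The empirical NTK of layer $l$ is

$$
\widehat\Theta^{(l)}=(\nabla_\theta z_1^{(l)})(\nabla_\theta z_1^{(l)})^T\in\mathbb R^{N\times N}.
$$

To describe its limit, associate with each sampler the linear map

$$
T_l(B)=\mathbb E\big[S^{(l)}B(S^{(l)})^T\big].
$$

Starting from $C^{(0)}=V^{(0)}=X^{(0)}(X^{(0)})^T/d_0$, define

$$
K^{(l)}=\sigma_b^2J+\sigma_w^2T_l(C^{(l-1)}),\qquad
\Theta^{(l)}=\sigma_b^2J+\sigma_w^2T_l(V^{(l-1)}), \tag{2}
$$

and, with $z\sim\mathcal N(0,K^{(l)})$,

$$
C^{(l)}=\mathbb E[\phi(z)\phi(z)^T],\qquad
V^{(l)}=C^{(l)}+\Theta^{(l)}\odot\mathbb E[\phi'(z)\phi'(z)^T]. \tag{3}
$$

These matrices are positive semidefinite and may be singular.

## 3 Evolution Under a Constant Kernel

Following Niu et al. (2025), we model training by a linear ODE with the constant kernel $\Theta=\Theta^{(L)}$. Let the subscript $b$ refer to the $N_b$ training nodes and $c$ to the others. Let $P$ be the coordinate projection onto the training nodes, and let $y$ be the label vector padded with zeros. With learning rate $\eta>0$, the model is

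$$
\frac{df}{dt}=-\frac{\eta}{N_b}\Theta P(f-y),\qquad f(0)\sim\mathcal N(0,K^{(L)}).
$$

Its solution is $f(t)=y+R_t(f(0)-y)$, where $R_t=\exp(-t\eta\Theta P/N_b)$. The *prior* at time $t$ is therefore Gaussian, with mean and covariance

$$
\mu(t)=(I-R_t)y,\qquad K(t)=R_tK^{(L)}R_t^T. \tag{4}
$$

Observing $y_b$ with Gaussian noise of variance $\epsilon>0$ gives the *posterior* on the other nodes. Suppressing $t$, its mean and covariance are

$$
\mu_c+K_{cb}(K_{bb}+\epsilon I)^{-1}(y_b-\mu_b),\qquad
K_{cc}-K_{cb}(K_{bb}+\epsilon I)^{-1}K_{bc}. \tag{5}
$$

If $\Theta_{bb}$ is invertible, these formulas extend to $t=\infty$ with $R_\infty w=w-\Theta_{:b}\Theta_{bb}^{-1}w_b$.

## 4 Wide Limits Under Neighborhood Sampling

We state the general theorem first and then specialize it. Proofs are collected in Appendix A.

### 4.1 Per-Channel Sampling

**Theorem 1.** *Under per-channel sampling, for every $l\le L$, in the wide limit,*

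$$
z_1^{(l)}\to\mathcal N(0,K^{(l)})\ \text{ in distribution},\qquad
\widehat\Theta^{(l)}\to\Theta^{(l)}\ \text{ in probability},
$$

*where the kernels are given by (2) and (3). If $S^{(1)}$ is deterministic, the same holds with $r=1$.*

By symmetry, the conclusion holds for any fixed channel. Since the widths may grow at any relative rates, the theorem includes the case where they become infinite one after another. Taking $S^{(l)}=A$ gives the unsampled limits, Theorems 1 and 2 of Niu et al. (2025).

### 4.2 Layer-Wise and Node-Wise Samplers

The three samplers have the form $S^{(l)}=A\odot\xi$, where $\xi_{av}$ is the random weight that node $a$ gives to node $v$. Their parameters may depend on the layer.

**Definition 3 (The three samplers).**

- *Layer-wise, with replacement.* Draw $N_l$ nodes independently from a positive distribution $p$. If $v$ is drawn $n_v$ times, set $\xi_{av}=n_v/(N_lp(v))$.
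- *Layer-wise, without replacement.* Keep each node $v$ independently with probability $q(v)>0$. Set $\xi_{av}=1/q(v)$ if $v$ is kept, and $\xi_{av}=0$ otherwise.
- *Node-wise.* Let $\Gamma(a)$ be the neighborhood of $a$ and $k$ the fanout. Keep each pair $(a,v)$ with $v\in\Gamma(a)$ independently with probability $q_a=\min(1,k/|\Gamma(a)|)$. Set $\xi_{av}=1/q_a$ for kept pairs, and $\xi_{av}=0$ otherwise.

**Corollary 2.** *For these samplers, Theorem 1 holds with*

$$
T_l(B)(a,a')=A(a,:)\,(M_{aa'}\odot B)\,A(a',:)^T, \tag{6}
$$

*where the masks are as follows and $\delta$ is the Kronecker symbol.*

| Sampler | $M_{aa'}(v,v')$ |
|---|---|
| Layer-wise, with replacement | $1-1/N_l+\delta_{vv'}/(N_lp(v))$ |
| Layer-wise, without replacement | $1+\delta_{vv'}(1/q(v)-1)$ |
| Node-wise | $1+\delta_{aa'}\delta_{vv'}(1/q_a-1)$ if $v\in\Gamma(a)$ and $v'\in\Gamma(a')$; otherwise $0$ |

In the first two rows the mask does not depend on $(a,a')$, so $T_l(B)=A(M\odot B)A^T$. Equations (2), (3), and (6) are exactly the formulas in Theorems 4–6 of Niu et al. (2025).

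### 4.3 Shared Sampling

Once a shared sample is fixed, the network is an ordinary GCN with a different matrix in each layer. Let $K_S^{(l)},\Theta_S^{(l)},C_S^{(l)},V_S^{(l)}$ be the random matrices obtained from (2) and (3) when $T_l(B)$ is replaced by $S^{(l)}B(S^{(l)})^T$.

**Corollary 3.** *Under shared sampling, conditionally on the samples, $z_1^{(l)}\to\mathcal N(0,K_S^{(l)})$ in distribution and $\widehat\Theta^{(l)}\to\Theta_S^{(l)}$ in probability. The covariance of the resulting Gaussian mixture and the mean of the limiting NTK satisfy*

$$
\mathbb EK_S^{(l)}=\sigma_b^2J+\sigma_w^2T_l(\mathbb EC_S^{(l-1)}),\qquad
\mathbb E\Theta_S^{(l)}=\sigma_b^2J+\sigma_w^2T_l(\mathbb EV_S^{(l-1)}).
$$

Thus the masked identities (2) hold for the averaged matrices. The published statement also asserts (3), which treats the mixture as a single Gaussian of the same covariance. That assertion fails for all three samplers.

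**Proposition 4.** *Let $L=2$, $\phi=\mathrm{ReLU}$, $\sigma_b=0$, $\sigma_w=1$, and*

$$
A=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad X^{(0)}=\begin{pmatrix}1\\1\end{pmatrix}.
$$

*Use shared sampling with any one of the following choices: $p\equiv\frac12$ and $N_l=2$; $q\equiv\frac12$; or $k=1$. At every width and in the wide limit, the output variance at node 1 is strictly smaller than the value $K^{(2)}(1,1)$ given by (2) and (3). Moreover, the limiting output is not Gaussian and the limiting NTK is not deterministic.*

This example has one input channel, so the variance is equally wrong under per-channel sampling with $r=1$. The replication in Definition 2 therefore cannot be omitted.

### 4.4 Discussions

The two ways of sampling agree when the samples are large. By the *sampling limit* we mean $N_l\to\infty$ with $p$ fixed, $q(v)\to1$ for all $v$, or $k\to\max_a|\Gamma(a)|$, in every layer.

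**Corollary 5.** *In the sampling limit, $K^{(L)}$, $\Theta^{(L)}$, the prior (4), and the posterior (5) converge to their unsampled versions at every finite $t$. The same holds at $t=\infty$ if the unsampled $\Theta_{bb}$ is invertible. Under shared sampling, the corresponding quantities built from $K_S^{(L)}$ and $\Theta_S^{(L)}$ converge in probability to the same limits.*

For small samples the distinction matters. Implementations normally share the sample, since this is what saves memory, and Corollary 3 describes their initialization. The closed recursion (2)–(3) describes a network in which the sampling noise averages out across channels.

## 5 From GCN to GraphSAGE

In the form studied by Niu et al. (2025), GraphSAGE adds to (1) the unsampled term $\sigma_wd_{l-1}^{-1/2}\sum_jU_{ji}^{(l)}x_j^{(l-1)}$, where the $U_{ji}^{(l)}$ are further independent standard normal weights.

**Corollary 6.** *Theorem 1 and Corollaries 3 and 5 hold for GraphSAGE when $T_l(B)$ is replaced by $B+T_l(B)$, and $S^{(l)}B(S^{(l)})^T$ by $B+S^{(l)}B(S^{(l)})^T$.*

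The choice $S^{(l)}=A$ and the node-wise sampler give the formulas of their Theorems 9 and 10, respectively.

## 6 Further Related Work and Concluding Remarks

The usual difficulty in proving an NTK limit is that gradients couple different channels. Jacot et al. (2018) first prove the GP limit. They then run a second induction on the kernels between all pairs of channels, taking the widths to infinity successively. Arora et al. (2019), Yang (2020), and Mosig García (2026) let the widths grow together and control the reuse of the weights in the backward pass. These three works give more than we do in other respects, such as rates, almost sure convergence, or weight sharing. Our induction tracks one $2N\times2N$ matrix and needs neither cross-channel kernels nor a backward pass.

The ingredients have precedents. Conditional Gaussianity followed by a law of large numbers appears in Lee et al. (2018), Novak et al. (2019), and Hanin (2021). The random directional derivative, and its asymptotic independence from the network, appear in He et al. (2020, Proposition 1). Channel-dependent graph masks were proposed as a regularizer by Hasanzadeh et al. (2020). Sicking et al. (2020) prove a GP limit under dropout, leaving the input layer unmasked because its dimension is fixed. Our contribution is to deduce the NTK limit from the Gaussian limit of the derivative, and to determine with this argument what the masked recursions describe.

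Our width limits concern initialization. Like Niu et al. (2025), we take the ODE of Section 3 as the model of training, and we do not claim that a network resampled at every gradient step follows it.

## Appendix A: Proofs

### A.1 Proof of Theorem 1 (Both kernels under per-channel sampling)

**Step 1: Differentiate along a random direction.** Let $\dot\theta=(\dot W,\dot b)$ be a copy of $\theta$, independent of everything else. For any vector $w$ computed by the network, put $\dot w=(\nabla_\theta w)\dot\theta$. Then $\dot x_j^{(0)}=0$, and in later layers

$$
(x,\dot x)=\Phi(z,\dot z):=\big(\phi(z),\ \phi'(z)\odot\dot z\big).
$$

Omitting layer indices, (1) and its derivative read

$$
\begin{pmatrix}z_i\\ \dot z_i\end{pmatrix}
=\sigma_b\begin{pmatrix}b_i\mathbf 1\\ \dot b_i\mathbf 1\end{pmatrix}
+\frac{\sigma_w}{\sqrt{d_{l-1}}}\sum_j\left[
W_{ji}\begin{pmatrix}S_jx_j\\ S_j\dot x_j\end{pmatrix}
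+\dot W_{ji}\begin{pmatrix}0\\ S_jx_j\end{pmatrix}\right].
$$

Let $\mathcal F_l$ be generated by the samples of layers $1,\dots,l$ and the entries of $\theta,\dot\theta$ in layers $1,\dots,l-1$. Given $\mathcal F_l$, the right side is linear in independent standard normals, and different channels $i$ use disjoint sets of them. Hence the pairs $(z_i^{(l)},\dot z_i^{(l)})$ are conditionally i.i.d. $\mathcal N(0,\widehat\Sigma_l)$, where

$$
\widehat\Sigma_l=\sigma_b^2\widetilde J+\frac{\sigma_w^2}{d_{l-1}}\sum_j\widetilde S_j\,G(x_j,\dot x_j)\,\widetilde S_j^T,
\qquad
G(x,\dot x)=\begin{pmatrix}xx^T&x\dot x^T\\ \dot xx^T&xx^T+\dot x\dot x^T\end{pmatrix}, \tag{7}
$$

and $\widetilde B$ denotes $\operatorname{diag}(B,B)$.

**Step 2: Average over channels.** We show by induction that

$$
\widehat\Sigma_l\to\Sigma_l:=\operatorname{diag}(K^{(l)},\Theta^{(l)})\quad\text{in probability}. \tag{8}
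$$

For $l=1$, group the terms of (7) by the copy of the input they use. Then $\widehat\Sigma_1$ is an average of $r$ bounded i.i.d. matrices with mean $\Sigma_1$, which proves (8). If $S^{(1)}$ is deterministic, $\widehat\Sigma_1=\Sigma_1$ for every $r$.

For the inductive step, let $g\sim\mathcal N(0,I_{2N})$. For positive semidefinite $\Sigma$, set

$$
H(\Sigma)=\mathbb E\,G\big(\Phi(\Sigma^{1/2}g)\big),\qquad
m(\Sigma)=\sigma_b^2\widetilde J+\sigma_w^2T_{l+1}(H(\Sigma)),
$$

with $T_{l+1}$ acting on each of the four blocks. Given $\mathcal F_l$, the matrix $\widehat\Sigma_{l+1}$ is an average of $d_l$ i.i.d. matrices with mean $m(\widehat\Sigma_l)$. On the event $\|\widehat\Sigma_l-\Sigma_l\|\le1$, their conditional variance in Frobenius norm is at most a constant $c$, because the sampler is bounded and $\Phi$ is polynomially bounded. By Chebyshev's inequality, for every $\tau>0$,

$$
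\Pr\big(\|\widehat\Sigma_{l+1}-m(\widehat\Sigma_l)\|>\tau\big)
\le\Pr\big(\|\widehat\Sigma_l-\Sigma_l\|>1\big)+\frac{c}{d_l\tau^2}\to0.
$$

Almost surely, $\Phi$ is continuous at $\Sigma_l^{1/2}g$. This is immediate if $\phi$ has no kinks or $K^{(l)}$ has positive diagonal, and Section A.2 covers the remaining case. By continuity of the matrix square root and dominated convergence, $H$ is continuous at $\Sigma_l$. Thus $\widehat\Sigma_{l+1}\to m(\Sigma_l)$ in probability.

Under $\mathcal N(0,\Sigma_l)$, the vector $\dot z$ is centered and independent of $z$. Therefore

$$
\mathbb E\,xx^T=C^{(l)},\qquad \mathbb E\,x\dot x^T=0,\qquad
\mathbb E\,\dot x\dot x^T=\Theta^{(l)}\odot\mathbb E[\phi'(z)\phi'(z)^T]. \tag{9}
$$

So $H(\Sigma_l)=\operatorname{diag}(C^{(l)},V^{(l)})$ and $m(\Sigma_l)=\Sigma_{l+1}$. This proves (8).

**Step 3: Read off the kernels.** By (8) and bounded convergence, the characteristic function $\mathbb E\exp(-\frac12w^T\widehat\Sigma_lw)$ of $(z_1^{(l)},\dot z_1^{(l)})$ tends to that of $\mathcal N(0,\Sigma_l)$. In particular, $z_1^{(l)}\to\mathcal N(0,K^{(l)})$.

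Now condition instead on $\theta$ and the samples. By its definition, $\dot z_1^{(l)}$ then has law $\mathcal N(0,\widehat\Theta^{(l)})$. Hence, for every $u\in\mathbb R^N$,

$$
\mathbb E\exp\big(-\tfrac12u^T\widehat\Theta^{(l)}u\big)
=\mathbb E\exp\big(\mathrm i\,u^T\dot z_1^{(l)}\big)
\to\exp\big(-\tfrac12u^T\Theta^{(l)}u\big).
$$

Put $Y=\exp(-\frac12u^T\widehat\Theta^{(l)}u)$ and $\lambda=\exp(-\frac12u^T\Theta^{(l)}u)$. Applying the last display to $u$ and to $\sqrt2\,u$ gives $\mathbb EY\to\lambda$ and $\mathbb EY^2\to\lambda^2$, so $\mathbb E(Y-\lambda)^2\to0$. Taking logarithms, $u^T\widehat\Theta^{(l)}u\to u^T\Theta^{(l)}u$ in probability. Polarization gives the convergence of every entry. ∎

### A.2 Continuity in Step 2 (Kinks at nodes of zero variance)

Let $(z,\dot z)\sim\mathcal N(0,\Sigma_l)$. Since $\phi'$ is locally bounded, $\Phi$ is almost surely continuous at $(z,\dot z)$ provided that

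$$
\text{almost surely, for each node } v,\quad z(v)\text{ is not a kink or }\dot z(v)=0. \tag{10}
$$

Property (10) follows from the inclusion $\ker K^{(l)}\subseteq\ker\Theta^{(l)}$. Indeed, if $K^{(l)}(v,v)>0$, then $z(v)$ has a density. Otherwise, the inclusion gives $\Theta^{(l)}(v,v)=0$.

The inclusion holds for $l=1$, where the two matrices coincide. Assume it for $l$, and let $u\in\ker K^{(l+1)}$. By (2), for each possible value $S$ of $S^{(l+1)}$, the continuous function $\sigma_wu^TS\phi(\cdot)$ vanishes on the support of $z$, which is the range of $K^{(l)}$. By the inductive hypothesis, this subspace also contains $\dot z$ almost surely. Thus $\sigma_wu^TS\phi(z+t\dot z)=0$ for all real $t$. By (10), we may differentiate at $t=0$, obtaining $\sigma_wu^TS\dot x=0$. Equations (2), (3), and (9) now give

$$
u^T\Theta^{(l+1)}u=u^TK^{(l+1)}u+\mathbb E\big(\sigma_wu^TS^{(l+1)}\dot x\big)^2=0.
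$$

Hence $u\in\ker\Theta^{(l+1)}$. ∎

### A.3 Proof of Corollary 2 (The three masks)

Expanding $SBS^T$ with $S=A\odot\xi$ gives (6) with $M_{aa'}(v,v')=\mathbb E[\xi_{av}\xi_{a'v'}]$. The first row of the table follows from the multinomial moment

$$
\mathbb E[n_vn_{v'}]=N_l(N_l-1)p(v)p(v')+\delta_{vv'}N_lp(v).
$$

The other two rows follow from independence, since a Bernoulli($q$) variable divided by $q$ has mean $1$ and second moment $1/q$. ∎

### A.4 Proof of Corollary 3 (Shared sampling)

Condition on the samples and apply Theorem 1 with deterministic samplers and $r=1$. This gives the two limits. The matrices $C_S^{(l-1)}$ and $V_S^{(l-1)}$ depend only on earlier layers, so they are independent of $S^{(l)}$. Taking expectations in the recursions for $K_S^{(l)}$ and $\Theta_S^{(l)}$ gives the two identities. ∎

### A.5 Proof of Proposition 4 (A two-node counterexample)

Each of the three samplers is entrywise nonnegative. With positive probability, it has all entries positive. For each $v\in\{1,2\}$, it also takes the value $2Ae_ve_v^T$ with positive probability, where $e_v$ is the coordinate vector.

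Put $s=S^{(1)}\mathbf 1\ge0$, $h=S^{(2)}s$, and $w_j=W_{1j}^{(1)}$. Then $x_j^{(1)}=\phi(w_j)s$, and

$$
f=h\cdot\frac1{\sqrt{d_1}}\sum_jW_{j1}^{(2)}\phi(w_j). \tag{11}
$$

The scalar factor is independent of $h$, has variance $\frac12$, and tends to $\mathcal N(0,\frac12)$. Since $K^{(1)}=\mathbb E\,ss^T$, the covariance of $f$ is $T_2(K^{(1)}/2)$ at every width and in the limit.

The vector $s$ takes the two nonparallel values $2Ae_1$ and $2Ae_2$, so $K^{(1)}$ is positive definite. Let $\zeta\sim\mathcal N(0,K^{(1)})$. From $\phi(t)=(t+|t|)/2$ and the symmetry of $\zeta$, formula (3) gives

$$
C^{(1)}=\tfrac12K^{(1)}+\gamma\begin{pmatrix}0&1\\1&0\end{pmatrix},
\qquad \gamma=\tfrac14\,\mathbb E\big[|\zeta_1\zeta_2|-\zeta_1\zeta_2\big]>0.
$$

Hence $K^{(2)}(1,1)$ exceeds the true variance by $2\gamma\,\mathbb E[S_{11}^{(2)}S_{12}^{(2)}]>0$.

By (11) and the law of large numbers,

$$
\widehat\Theta^{(2)}=hh^T\cdot\frac1{d_1}\sum_j\Big[\phi(w_j)^2+(W_{j1}^{(2)})^2\phi'(w_j)^2\Big]\to hh^T.
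$$

The vector $h$ takes both values $\frac83Ae_1$ and $\frac83Ae_2$, so this limit is random. The limiting law of $f$ is supported on finitely many lines but not on a single line, so it is not Gaussian. ∎

### A.6 Proof of Corollary 5 (The sampling limit)

Whenever $A_{av}\ne0$, we have $\mathbb E\xi_{av}=1$, and the table gives $\mathbb E(\xi_{av}-1)^2=M_{aa}(v,v)-1\to0$. Thus $S^{(l)}\to A$ in mean square, and $T_l$ tends to the map $B\mapsto ABA^T$.

The matrix $\Sigma_1$ is continuous in $T_1$. Step 2 shows that $\Sigma_{l+1}=\sigma_b^2\widetilde J+\sigma_w^2T_{l+1}(H(\Sigma_l))$, and that $H$, which does not depend on the sampler, is continuous at the unsampled $\Sigma_l$. By induction, $\Sigma_L$ is a continuous function of $(T_1,\dots,T_L)$ at the unsampled maps. The expressions (4) and (5) are continuous in $\Sigma_L$, because $K_{bb}(t)+\epsilon I\succeq\epsilon I$. This includes $t=\infty$ wherever $\Theta_{bb}$ is invertible.

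For shared sampling, apply the same continuity to the random maps $B\mapsto S^{(l)}B(S^{(l)})^T$, which converge in probability. ∎

### A.7 Proof of Corollary 6 (GraphSAGE)

The weights $U$ and their copies $\dot U$ are independent of the other weights. Step 1 therefore holds with $G(x_j,\dot x_j)$ added to each summand of (7), which replaces $T_l(B)$ by $B+T_l(B)$ in Step 2. In Section A.2, the argument applies to $S=I$ as well as to each value of the sampler, so the additional term $\mathbb E(\sigma_wu^T\dot x)^2$ also vanishes. Step 3 and Sections A.4 and A.6 then apply with the stated replacements. ∎
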